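# ROTATE OR RELAY: NEAR-TIGHT BOUNDS ON MOMENTUM PRESERVATION IN LOW-RANK GRADIENT PROJECTION

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank optimizers must change their subspace to cover the parameter space, and each change loses momentum. The analysis behind FLAME describes this trade-off for independently refreshed projections. We bound it over all schedules of orthogonal projections, measuring the mean squared distance between the low-rank moment and the projected full-rank momentum. Our lower bounds cover linear, gradient-independent state recursions on worst-case bounded gradients. They also cover arbitrary optimizers, with unlimited memory, that observe independent Gaussian gradients through sketches.

Let $x$ be the ratio of the momentum's memory length to the time spent on each direction. Suppose $x$ is small and the optimizer's width $s$ is far below the dimension $n$. Unannounced independent refreshes incur error $\Omega(x)$ on Gaussian gradients, however the state is transported. When the width equals the update rank, we show that the optimal error is $\Theta(x^2)$. A slowly rotating projection attains it, with the optimal leading constant on Gaussian gradients. Spare columns make the error exponentially small, and a look-ahead schedule attains the optimal exponent up to a factor $1+4s/n$. Both constructions cover the parameter space exactly.

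## 1 Introduction

Adam-style optimizers store moment estimates as large as the model. Low-rank gradient projection shrinks these states by keeping them in a subspace (Zhao et al., 2024; Hao et al., 2024). The subspace has to move so that every direction is eventually trained. A moment accumulated in one subspace, however, says little about the next.

The FLAME paper (Anonymous, 2026) quantifies both effects for independent random projections. Its Theorem 2 shows that the expected first moment forgets everything before the last refresh. Its Proposition 4 gives a coverage bound that improves as refreshes become more frequent. The authors infer an inherent trade-off between coverage and momentum preservation, and their optimizer discards the first moment.

These statements concern one family of schedules and one recursion. Projections could instead be correlated or announced in advance, and the state could be transported in many ways. It is therefore not clear how much of the loss is unavoidable. We answer this question with lower bounds and two nearly matching constructions.

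Fix the update rank $r$, the optimizer width $s\ge r$, and the momentum parameter $\beta\in[1/2,1)$. Coverage limits the total time spent on any direction to some $\tau$. Put

$$\lambda=2\ln(1/\beta),\qquad x=\frac1{\lambda\tau},\qquad y=\lambda\tau\,\frac{s-r}{r}. \tag{1}$$

For the two optimizer classes of Section 3.1, with $x\le1/2$ and $s\le n/16$, we make three contributions.

1. We prove that every schedule has error $\Omega(\min\{x^2/(1+y)^2,\ xe^{-(1+4s/n)y}\})$.
2. When $n/r$ and $\tau$ are integers, we construct two schedules with exact coverage. ROTATE has error $O(x^2)$ and needs no extra state. RELAY has error $O(xe^{-y})$.
3. For Gaussian gradients and $s=r$, we identify the optimal error asymptotically. As $x$ and $r/n$ tend to zero, it is $(1+o(1))\,\pi^2\beta^2/(3(1-\beta^2)^2\tau^2)$.

We also solve the case of fastest possible coverage, $\tau=1$, for Gaussian gradients. There, with $s=r$, it is exactly optimal to use only the current projected gradient, as FLAME does.

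## 2 Related Work

**Optimizer states across subspaces.** Flora, GoLore and LDAdam map the old moment into the new subspace (Hao et al., 2024; He et al., 2025; Robert et al., 2025). Other methods move the subspace gradually (Liang et al., 2024; Rajabi et al., 2025) or replace a few directions at a time (Zhou et al., 2024). Thomas (2026) studies how well moments can be carried across a refresh. Li et al. (2026) find the variance-optimal law of a single random projection. The closest analysis is that of Anonymous (2026), whose coverage measure we adopt. We know of no earlier lower bound on momentum error over all schedules with given coverage.

**Frames and sketches.** ROTATE uses a harmonic tight frame (Goyal et al., 2001). Its optimality proof fills the lowest modes of a Laplacian, in the spirit of Li & Yau (1983). RELAY starts sketches at staggered times, an idea familiar from sliding-window streaming (Braverman & Ostrovsky, 2007). Our general lower bound uses shorted operators (Anderson & Trapp, 1975) and operator monotonicity (Bhatia, 1997).

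## 3 Analysis of Momentum Preservation

### 3.1 Preliminaries

**Projected momentum.** Consider gradients $G_1,\dots,G_K\in\mathbb R^{m\times n}$. We write $\|\cdot\|$ for the Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Throughout, $\beta\in[1/2,1)$ and $r\le s\le n$. The full-rank momentum is

$$\bar G_t=(1-\beta)\sum_{i=1}^t\beta^{t-i}G_i .$$

Step $t$ uses a projection $\Omega_t\in\mathbb R^{n\times r}$ with $\Omega_t^\top\Omega_t=(n/r)I$. Let $P_t=(r/n)\Omega_t\Omega_t^\top$ be the associated orthogonal projector. An optimizer with a full buffer could use the moment $\bar G_t\Omega_t$. A low-rank optimizer produces a substitute $M_t\in\mathbb R^{m\times r}$.

**Assumption 1 (Coverage).** *For some $\delta\in[0,1]$, almost surely $\|K^{-1}\sum_{t=1}^K\Omega_t\Omega_t^\top-I\|_2\le\delta$.*

Set $\tau=(1+\delta)Kr/n$, and define $x$ and $y$ by (1). Assumption 1 implies

$$\sum_{t=1}^KP_t\preceq\tau I. \tag{2}$$

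Thus $\tau$ plays the role of the refresh period for an arbitrary schedule.

**Optimizer classes.** A *sketching optimizer of width $s$* chooses $B_t\in\mathbb R^{n\times s}$ from its random seed and earlier observations. It then observes $G_tB_t$ and outputs $\Omega_t$ and $M_t$. Its memory and computation are unrestricted. This is the access to gradients that activation compression provides in FLAME.

A *linear optimizer of width $s$* is the special case

$$S_t=S_{t-1}A_t+G_tB_t,\qquad M_t=S_tD_t,\qquad S_0=0\in\mathbb R^{m\times s}.$$

Here $(A_t,B_t,D_t,\Omega_t)_{t\le K}$ is independent of the gradients, but may be random and arbitrarily correlated over time. The class includes carrying, resetting and transporting the moment under random projections, with or without bias correction.

**Momentum error.** We study

$$\frac1K\sum_{t=1}^K\mathbb E\|M_t-\bar G_t\Omega_t\|^2 \tag{3}$$

in two versions.

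- $\mathcal E_{\max}$ is the supremum of (3) over fixed gradient sequences with $\|G_t\|\le1$.
- $\mathcal E_{\rm iid}$ is (3) for independent centered Gaussian entries of variance $\frac{1+\beta}{(1-\beta)mn}$. This scaling gives $\mathbb E\|\bar G_t\|^2=1-\beta^{2t}$.

This error controls the bias studied by Anonymous (2026). For fixed gradients and $\mathbb E[\Omega_t\Omega_t^\top]=I$, Cauchy–Schwarz gives $\|\mathbb E[M_t\Omega_t^\top]-\bar G_t\|^2\le\mathbb E\|M_t-\bar G_t\Omega_t\|^2$.

Proofs of the results below appear in Appendix A.

### 3.2 Can Better State Transport Repair Independent Refreshes?

We begin with the usual schedule. Assumption 1 is not needed here.

**Proposition 2.** *Suppose the projection is refreshed every $\tau_0$ steps, where $\tau_0$ divides $K$. Suppose each new subspace is uniformly distributed and independent of all earlier sketch matrices. Then every sketching optimizer of width $s$ satisfies*

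$$\mathcal E_{\rm iid}\ge\Big(1-\frac sn\Big)\Big(1-\frac{\tau_0}K\Big)(1-\beta^{2\tau_0})^2\,\frac{\beta^2}{(1-\beta^2)\tau_0}.$$

For $s\le n/2$ and $1/\lambda\le\tau_0\le K/2$, the bound is of order $1/(\lambda\tau_0)$. No rule for processing the state improves this order. An improvement requires correlated projections or advance notice of them.

### 3.3 How Much Can Correlated Projections Gain?

We now allow every schedule with the required coverage, keeping the width equal to the rank.

**Theorem 3.** *There is an absolute constant $C$ such that, under Assumption 1, every sketching optimizer of width $s=r$ satisfies*

$$\mathcal E_{\rm iid}\ge\Big(1-C\big(x^{1/4}+r/n\big)\Big)\,\frac{\pi^2\beta^2}{3(1-\beta^2)^2\,\tau^2}.$$

The main term has two sources. A small momentum error forces the subspace to move slowly, and the price of each unit of squared speed is $\beta^2/(1-\beta^2)^2$. Coverage forces the moving basis to occupy many temporal frequencies, so its mean squared speed is at least about $\pi^2/(3\tau^2)$.

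### 3.4 What Are Spare Columns Worth?

When $s>r$, the optimizer can accumulate history for directions it is not yet updating. The next theorem limits this benefit.

**Theorem 4.** *Let Assumption 1 hold, with $s\le n/16$ and $x\le1/2$. Let $\mathcal E$ be either $\mathcal E_{\rm iid}$ of a sketching optimizer of width $s$, or $\mathcal E_{\max}$ of a linear optimizer of width $s$. For an absolute constant $c>0$,*

$$\mathcal E\ge c\min\Big\{\frac{x^2}{(1+y)^2},\ x\,e^{-(1+4s/n)y}\Big\}.$$

*Moreover, $\mathcal E\ge cx^2$ whenever $y\le\frac12\ln(1/x)$.*

The exponent has a simple reading. New directions must enter the update at rate $r/\tau$. With $s-r$ spare columns, each can be observed for about $(s-r)\tau/r$ steps beforehand. The unobserved part of its momentum then has relative variance $e^{-y}$. For large $y$ and $s\ll n$, Theorem 4 shows that mixing directions cannot substantially beat this count.

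### 3.5 When Is Dropping the First Moment Optimal?

For very fast coverage, a direct argument gives an exact answer.

**Proposition 5.** *Under Assumption 1, every sketching optimizer of width $s$ satisfies*

$$\mathcal E_{\rm iid}\ge\frac1K\sum_{t=1}^K\big(\beta^{2\lceil s\tau/r\rceil}-\beta^{2t}\big)_+ .$$

*If $\delta=0$, $\tau=1$ and $s=r$, equality holds for a fixed sequence of mutually orthogonal subspaces and $M_t=(1-\beta)G_t\Omega_t$.*

At this end of the trade-off, no use of earlier observations improves on the first-moment-free choice.

## 4 Method

We give two linear optimizers. Assume that $q=n/r$ and $\tau$ are positive integers, and let $K=q\tau$. Let $O$ be a random $n\times n$ orthogonal matrix with $\mathbb E[OHO^\top]=\operatorname{tr}(H)I/n$ for every symmetric $H$. A Haar matrix qualifies. So does a uniformly random signed permutation, which needs only linear storage.

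**ROTATE.** Define the frequencies

$$\theta_l=\frac{2\pi}K\Big(l-\frac{q+1}2\Big),\qquad l=1,\dots,q.$$

Let $R_0\in\mathbb R^{q\times q}$ be block diagonal, with a planar rotation for each positive $\theta_l$ and a scalar block $1$ if $q$ is odd. Let $u\in\mathbb R^q$ have squared norm $2/q$ on each planar block and $1/q$ on the scalar block. Put

$$R=O(I_r\otimes R_0)O^\top,\qquad \Omega_0=\sqrt q\,O(I_r\otimes u).$$

Each gradient is sketched with a weighted average of the current and upcoming projections.

**RELAY.** Let $o_i$, for $i\in\mathbb Z$, be the columns of $O$ indexed modulo $n$, and put $d_i=\lfloor i\tau/r\rfloor$. Index $i$ is *active* when $d_i<t\le d_{i+r}$. It is *stored* when $d_{i-s+r}<t\le d_{i+r}$. Exactly $r$ indices are active and $s$ are stored at every step.

> **Algorithm 1: first-moment updates at step $t$**
>
> **ROTATE** (width $r$, with $M_0=0$)
> 1. $\Omega_t\leftarrow R\,\Omega_{t-1}$.
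> 2. $\widetilde\Omega_t\leftarrow(1-\beta^2)(I-\beta^2R)^{-1}\Omega_t$.
> 3. $M_t\leftarrow\beta M_{t-1}+(1-\beta)G_t\widetilde\Omega_t$.
>
> **RELAY** (width $s$)
> 1. Discard expired columns. Set $z_i=0$ for each newly stored index.
> 2. For each stored index, $z_i\leftarrow\beta z_i+(1-\beta)\sqrt q\,G_to_i$.
> 3. Output $M_t=[z_i]$ and $\Omega_t=\sqrt q\,[o_i]$ over the active indices.

**Preservation guarantee.**

**Theorem 6.** *Both methods satisfy Assumption 1 with $\delta=0$.*

*(a) ROTATE satisfies*

$$\mathcal E_{\rm iid}\le\frac{\pi^2\beta^2}{3(1-\beta^2)^2\tau^2}\le\frac{\pi^2}3x^2,\qquad \mathcal E_{\max}\le3\pi^2x^2.$$

*(b) With $h=\lfloor(s-r)\tau/r\rfloor$, RELAY satisfies*

$$\max\{\mathcal E_{\rm iid},\mathcal E_{\max}\}\le\frac{\beta^{2h+2}}{(1-\beta^2)\tau}\le2xe^{-y}.$$

**Corollary 7.** *Let $\delta=0$, let $n/r$ and $\tau$ be integers, and suppose $s\le n/16$, $x\le1/2$ and $y\le n/s$. In either setting of Theorem 4, the optimal error is*

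$$\Theta(x^2)\quad\text{if }y\le\tfrac12\ln(1/x),\qquad\qquad\Theta(xe^{-y})\quad\text{if }y\ge2\ln(1/x).$$

*Between these ranges, the better of ROTATE and RELAY is optimal within a factor $O(\ln^2(1/x))$.*

**Advantages.** Both methods fix their sketch matrices before the forward pass, so they are compatible with activation compression. ROTATE uses the same state size as the usual projected first moment. RELAY can also run at a given state size and coverage horizon if the update rank is lowered. For example, taking $r=s/2$ gives $y=\lambda Ks/(2n)$. The price is that the second-moment inflation $n/r$ of each back-projected update doubles.

## 5 Numerical Comparison

Table 1 evaluates the bounds at a rank and at refresh periods used by Anonymous (2026). The entries are values of our formulas, not training measurements.

**Table 1:** Bounds on $\mathcal E_{\rm iid}$ for $n=4096$, $r=32$, $\beta=0.9$ and $K=128\tau$. Independent refreshes use $\tau_0=\tau$.

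| Schedule | Width | Exact coverage | $\tau=100$ | $\tau=200$ | $\tau=400$ |
|---|---|---|---|---|---|
| Independent, any transport | $\le40$ | No | $\ge4.1\cdot10^{-2}$ | $\ge2.0\cdot10^{-2}$ | $\ge1.0\cdot10^{-2}$ |
| ROTATE | $32$ | Yes | $\le7.4\cdot10^{-3}$ | $\le1.9\cdot10^{-3}$ | $\le4.7\cdot10^{-4}$ |
| RELAY | $40$ | Yes | $\le2.2\cdot10^{-4}$ | $\le5.7\cdot10^{-7}$ | $\le7.6\cdot10^{-12}$ |

## 6 Conclusion

In the classes studied here, the trade-off between coverage and momentum is unavoidable, but it is much milder than independent refreshes suggest. Rotation gives a quadratic error law, spare columns give an exponential one, and both constructions are nearly optimal in their regimes. The results concern how accurately momentum is reproduced, and do not imply a faster convergence rate. They also do not cover projections computed from the full current gradient. Two gaps remain: a squared logarithm near the crossover, and the factor $1+4s/n$ in the exponent.

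## A Proofs

Write

$$b=\beta^2=e^{-\lambda},\qquad p_k=(1-b)b^k,\qquad v=\frac b{(1-b)^2}.$$

The distribution $(p_k)_{k\ge0}$ has variance $v=1/(4\sinh^2(\lambda/2))$. Since $\lambda\le\ln4$, we have $4/5\le v\lambda^2\le1$. For a projector $\Pi$, put $\Pi^\perp=I-\Pi$. For a symmetric matrix $X$, let $X_+$ be its positive part. All implied constants are absolute.

### A.1 Lemma 8 and Proofs of Propositions 2 and 5

**Lemma 8 (Unobserved history).** *For a sketching optimizer, let $\Pi_i$ be a rank-$s$ projector, determined by $B_i$, whose range contains that of $B_i$. Then $\mathcal E_{\rm iid}\ge\mathbb E\mathcal D$, where*

$$\mathcal D=\frac1{rK}\sum_{1\le i\le t\le K}p_{t-i}\operatorname{tr}(P_t\Pi_i^\perp).$$

*Proof.* Take two independent copies $G',G''$ of the Gaussian sequence and feed the optimizer $G_i=G_i'\Pi_i+G_i''\Pi_i^\perp$. Since $\Pi_i$ is determined before step $i$, this sequence has the correct law. The run depends only on $G'$ and the seed.

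Condition on both. The error at step $t$ is then a fixed matrix minus the centered matrix $(1-\beta)\sum_{i\le t}\beta^{t-i}G_i''\Pi_i^\perp\Omega_t$. The mean squared norm of the latter is

$$\sum_{i\le t}(1-\beta)^2b^{t-i}\,\frac{1+\beta}{(1-\beta)n}\,\|\Pi_i^\perp\Omega_t\|^2=\frac1r\sum_{i\le t}p_{t-i}\operatorname{tr}(P_t\Pi_i^\perp).$$

Averaging over $t$ proves the claim. □

*Proof of Proposition 2.* Let $t$ be the $j$-th step of a period other than the first. For $i\le t-j$, independence gives $\mathbb E\operatorname{tr}(P_t\Pi_i^\perp)=r(1-s/n)$. These indices have total weight

$$\sum_{i=1}^{t-j}p_{t-i}=b^j-b^t\ge b^j(1-b^{\tau_0}).$$

Sum over $j=1,\dots,\tau_0$ and over the $K/\tau_0-1$ periods, and apply Lemma 8. □

*Proof of Proposition 5.* Let $H=\lceil s\tau/r\rceil$ and fix $i$. The numbers $\operatorname{tr}(P_t\Pi_i)/r$ lie in $[0,1]$, and by (2) their sum over $t$ is at most $H$. Since $p_k$ is decreasing,

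$$\frac1r\sum_{t=i}^Kp_{t-i}\operatorname{tr}(P_t\Pi_i^\perp)\ge\sum_{k=H}^{K-i}p_k=(b^H-b^{K-i+1})_+.$$

Sum over $i$ and apply Lemma 8. In the equality case, the error at step $t$ is $-\beta\bar G_{t-1}\Omega_t$. Its mean squared norm is $b-b^t$. □

### A.2 Proof of Theorem 3

By enlarging $C$, we may assume that $x$ and $r/n$ are below any given absolute constant. Fix a realization satisfying (2), and write $\mathcal D=\alpha v/\tau^2$. By Lemma 8, it suffices to show that $\alpha\ge\pi^2/3-O(x^{1/4}+r/n)$. We may assume $\alpha\le4$.

Put $q=K/\tau\ge n/(2r)$ and $k=\lceil\tau\sqrt x\rceil$. Because $\tau\sqrt x=x^{-1/2}/\lambda\ge1$, we have

$$k/\tau\le2\sqrt x,\qquad \sqrt v/k\le\sqrt x,\qquad b^k\le e^{-1/\sqrt x}=O(x^2). \tag{4}$$

#### A.2.1 Small Error Forces Slow Motion

Let $\Gamma_0=\Pi_1$ and $\Gamma_t=b\Gamma_{t-1}+(1-b)\Pi_t$. Define $e_t=r-\operatorname{tr}(P_t\Gamma_t)$ and $\omega_t=r-\|\Gamma_t\|^2$. Expanding squares gives

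$$2e_t=\|P_t-\Gamma_t\|^2+\omega_t,\qquad \omega_t=b\,\omega_{t-1}+\frac b{1-b}\|\Gamma_t-\Gamma_{t-1}\|^2,\qquad \omega_0=0. \tag{5}$$

Also $e_t\le rb^t+\sum_{i\le t}p_{t-i}\operatorname{tr}(P_t\Pi_i^\perp)$. Since $\sum_{t>k}b^t\le b^k/\lambda=O(Kx^3)$,

$$W:=2\sum_{t=k+1}^Ke_t\le2\big(\alpha+O(x)\big)\frac{rKv}{\tau^2}.$$

Unrolling the recursion in (5) and summing over $t>k$ yields

$$\sum_{t=k+1}^K\|P_t-\Gamma_t\|^2\le W,\qquad V:=\sum_{t=k+1}^{K-k}\|\Gamma_t-\Gamma_{t-1}\|^2\le\frac W{v(1-b^k)}.$$

Consider the blocks $I_j=\{jk+1,\dots,(j+1)k\}$ for $1\le j\le J:=\lfloor K/k\rfloor-2$. Averaging over the $k$ offsets, we find equally spaced times $t_j\in I_j$ with $\sum_j\|P_{t_j}-\Gamma_{t_j}\|^2\le W/k$. Set

$$\mathcal S=\frac12\sum_{j<J}\|P_{t_{j+1}}-P_{t_j}\|^2.$$

The triangle and Cauchy–Schwarz inequalities give $\sqrt{2\mathcal S}\le\sqrt{kV}+2\sqrt{W/k}$. By (4),

$$\mathcal S\le\big(\alpha+O(\sqrt x)\big)\frac{rKk}{\tau^2}=O(rq\sqrt x). \tag{6}$$

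The same inequalities give

$$\Big(\sum_j\sum_{t\in I_j}\|P_t-P_{t_j}\|^2\Big)^{1/2}\le2\sqrt W+k\sqrt V=O(\sqrt{rKx}). \tag{7}$$

The subsequence therefore inherits coverage. Let $Z$ be a projector of corank $d$. By (2), $\sum_j\sum_{t\in I_j}\|ZP_t\|^2\ge rJk-d\t au$, where $Jk\ge K-3k$. That is, this sum is at least $r(K-3k)-d\tau$. Its square root is at most $\sqrt{rK}$. By (7), replacing each $P_t$ by $P_{t_j}$ changes that square root by $O(\sqrt{rKx})$. Hence

$$\sum_j\|ZP_{t_j}\|^2\ge\frac{rK}k\Big(1-O(\sqrt x)-\frac d{rq}\Big). \tag{8}$$

#### A.2.2 Coverage Forces Fast Motion

Using polar decompositions successively, choose orthonormal bases $Q_j$ of the ranges of $P_{t_j}$ so that each $Q_j^\top Q_{j+1}$ is symmetric positive semidefinite. Write its eigenvalues as $\cos\vartheta$ with $\vartheta\in[0,\pi/2]$. The squared singular values of $Q_{j+1}-Q_j$ are then $2-2\cos\vartheta$. Summing over all $j$ and all angles, $\mathcal S=\sum\sin^2\vartheta$.

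Put $\zeta=x^{1/4}$. By (6), at most $\mathcal S/\zeta=O(rq\zeta)$ angles have $\sin^2\vartheta>\zeta$. Let $Z_0$ project onto the orthogonal complement of the corresponding left singular vectors. Every remaining angle satisfies

$$2-2\cos\vartheta\le(1+\sin^2\vartheta)\sin^2\vartheta\le(1+\zeta)\sin^2\vartheta.$$

Consequently,

$$\sum_{j<J}\|Z_0(Q_{j+1}-Q_j)\|^2\le(1+\zeta)\mathcal S. \tag{9}$$

The Laplacian of a path with $J$ vertices has orthonormal eigenvectors $\phi_l$ with eigenvalues $\mu_l=4\sin^2(\pi l/2J)$, for $0\le l<J$. Put

$$Y_l=\sum_j\phi_l(j)Z_0Q_j\in\mathbb R^{n\times r},\qquad T_l=\sum_{l'\ge l}\|Y_{l'}\|^2.$$

The left side of (9) equals $\sum_l\mu_l\|Y_l\|^2=\sum_{l\ge1}(\mu_l-\mu_{l-1})T_l$.

For a given $l$, let $Z$ project onto the orthogonal complement of $\ker Z_0$ and the columns of $Y_0,\dots,Y_{l-1}$. Then $ZZ_0=Z$, and the corank of $Z$ is at most $lr+O(rq\zeta)$. Parseval's identity and (8) give

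$$T_l\ge\sum_j\|ZQ_j\|^2\ge\frac{rK}{kq}(\ell-l),\qquad \ell:=\lfloor q(1-C'\zeta)\rfloor,$$

for an absolute constant $C'$.

We have $q/J=O(\sqrt x)$ and $J\le K/k$. Thus $\ell<J$, and $\mu_l\ge(1-O(x))(\pi lk/K)^2$ for $l\le\ell$. Summation by parts now gives

$$(1+\zeta)\mathcal S\ge\frac{rK}{kq}\sum_{l=0}^{\ell-1}\mu_l\ge\big(1-O(\zeta+1/q)\big)\,\frac{\pi^2}3\,\frac{rKk}{\tau^2}.$$

Comparing with (6) proves the required bound on $\alpha$. □

### A.3 Proof of Theorem 4

#### A.3.1 Definitions

In this proof, let $k=\lceil(\ln2)/\lambda\rceil$ and $a=b^k\in[1/4,1/2]$. Put $\chi=k/\tau$. Then $x\ln2\le\chi\le x\ln4\le1$.

Given a start time $t_0\in\{1,\dots,k\}$, set $t_j=t_0+jk$ and $I_j=\{t_j,\dots,t_j+k-1\}$. Let $I_0,\dots,I_{J-1}$ be the blocks contained in $\{1,\dots,K\}$. Since $k\le\tau\le K/8$, their total length satisfies $K':=Jk\ge3K/4$.

Given rank-$s$ projectors $\Pi^{(0)},\dots,\Pi^{(J-1)}$, define

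$$c_t=\sum_{i=0}^ja^{j-i}\operatorname{tr}\big(P_t\,\Pi^{(i)\perp}\big)\quad(t\in I_j),\qquad \bar c=\frac1{rK'}\sum_{j<J}\sum_{t\in I_j}c_t .$$

#### A.3.2 Supporting Lemmas

**Lemma 9 (Reduction to blocks).** *In either setting of Theorem 4, there is a random choice of $t_0$ and $(\Pi^{(j)})$ with $\mathbb E\bar c\le32\,\mathcal E$.*

*Proof.* Both cases use $b^{t-t_i}\ge a^{j-i+1}$ for $t\in I_j$ and $i\le j$.

For Gaussian gradients, split the sum defining $\mathcal D$ by the residue of the sketch time modulo $k$. Let $t_0$ represent the class with the smallest contribution, and take $\Pi^{(j)}=\Pi_{t_j}$. Then

$$(1-b)a\sum_tc_t\le rK\mathcal D/k.$$

Since $k(1-b)a\ge(1-a)a\ge1/24$, we get $\sum_tc_t\le24rK\mathcal D$. Lemma 8 and $K'\ge3K/4$ finish this case.

For bounded gradients, take $t_0=k$. Let $\Xi_0,\Xi_1,\dots$ be independent and uniform on the unit Frobenius sphere, and set $G_t=\Xi_i$ for $ik<t\le(i+1)k$. Condition on the optimizer's coefficients. The state $S_{t_i}$ depends on $\Xi_i$ through a term $\Xi_iW_i$ with $W_i\in\mathbb R^{n\times s}$. Choose $\Pi^{(i)}$ so that its range contains that of $W_i$.

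For $t\ge t_i$, the coefficient of $\Xi_i$ in $M_t$ has its columns in this range. Its coefficient in $\bar G_t\Omega_t$ is $(1-\beta^k)\beta^{t-t_i}\Omega_t$. For fixed matrices $H_i$, we have $\mathbb E\|\sum_i\Xi_iH_i\|^2=\sum_i\|H_i\|^2/n$. The conditional mean squared error at $t\in I_j$ is therefore at least

$$(1-\sqrt a)^2a\,\frac{c_t}r\ge\frac{c_t}{24r}.$$

The supremum over gradient sequences is at least this average, and the claim follows. □

**Lemma 10 (Logarithmic increments).** *Let $0\preceq\Sigma,\Sigma'\preceq I$ satisfy $\Sigma'\succeq a\Sigma$ and $\operatorname{rank}(I-\Sigma')\le s$. For $\varepsilon\in(0,1/4]$, put $\Lambda(\sigma)=\ln(1+\sigma/\varepsilon)$ and $F=\Lambda(1)$. Then every rank-$r$ projector $P$ satisfies*

$$\operatorname{tr}\big(\Lambda(\Sigma)-\Lambda(\Sigma')\big)_+\le(s-r)\ln\frac1a+\frac{\operatorname{tr}(P\Sigma')}{a\varepsilon}+2r\varepsilon F^2.$$

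*Proof.* We use two standard facts: $\ln$ and $z\mapsto-1/z$ preserve the order $\preceq$ on positive definite matrices (Bhatia, 1997, Chapter V).

Let $X=\Lambda(\Sigma)-\Lambda(\Sigma')$. We have $X\preceq FI-\Lambda(\Sigma')$, and the right side has rank at most $s$. So $X$ has at most $s$ positive eigenvalues. Moreover,

$$X\preceq\Lambda(\Sigma'/a)-\Lambda(\Sigma')\preceq\ln(1/a)\,I.$$

This bounds the largest $s-r$ eigenvalues. It remains to bound the next $r$.

Put $F'=F/(1-\varepsilon F)$. Since $\varepsilon F\le1/2$, we have $0\le F'-F\le2\varepsilon F^2$. The function

$$g(\sigma)=\frac{\sigma}{\varepsilon+\sigma/F'}=F'-\frac{\varepsilon F'^2}{\sigma+\varepsilon F'}$$

preserves $\preceq$ on positive semidefinite matrices. It also satisfies $g(\sigma)\le\min\{\sigma/\varepsilon,F'\}$.

We claim that $\Lambda\le g$ on $[0,1]$. The function $z\mapsto1/z-1/(e^z-1)$ is decreasing, because its derivative is $-z^{-2}+(2\sinh(z/2))^{-2}<0$. For $0<\sigma\le1$, comparing its values at $\Lambda(\sigma)\le F$ gives

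$$\frac1{\Lambda(\sigma)}-\frac\varepsilon\sigma\ge\frac1F-\varepsilon=\frac1{F'},$$

which is the claim. It follows that

$$X\preceq g(\Sigma)-\Lambda(\Sigma')\preceq g(\Sigma'/a)-\Lambda(\Sigma').$$

Let $\sigma_1\le\dots\le\sigma_n$ be the eigenvalues of $\Sigma'$, so that $\sigma_i=1$ for $i>s$. Compress $X$ to the span of the eigenvectors with $i\le r$ or $i>s$. This space has codimension $s-r$, and the compression is at most

$$\operatorname{diag}\Big(\frac{\sigma_1}{a\varepsilon},\dots,\frac{\sigma_r}{a\varepsilon}\Big)\oplus(F'-F)I.$$

By Cauchy interlacing, the $(s-r+i)$-th largest eigenvalue of $X$ is at most the $i$-th largest eigenvalue of this nonnegative diagonal matrix. The positive parts of the remaining $r$ eigenvalues therefore sum to at most

$$\frac{\sigma_1+\dots+\sigma_r}{a\varepsilon}+2r\varepsilon F^2.$$

Finally, $\sigma_1+\dots+\sigma_r\le\operatorname{tr}(P\Sigma')$ by Ky Fan's minimum principle. □

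#### A.3.3 Lower-Bound Proof

Fix a realization satisfying (2), together with the choices from Lemma 9. We bound $\bar c$ from below.

**A sequence to which Lemma 10 applies.** Set $\Sigma_0=\Pi^{(0)\perp}$. For $j\ge1$, let $N=I-a\Sigma_{j-1}\succ0$, let $U$ be an orthonormal basis of the range of $\Pi^{(j)}$, and define

$$\Sigma_j=I-NU(U^\top NU)^{-1}U^\top N.$$

The matrix $\Sigma_j-a\Sigma_{j-1}=N-NU(U^\top NU)^{-1}U^\top N$ lies between $0$ and $I$, and it annihilates $U$. It is therefore at most $\Pi^{(j)\perp}$. By induction,

$$a\Sigma_{j-1}\preceq\Sigma_j\preceq I,\qquad \operatorname{rank}(I-\Sigma_j)\le s,\qquad \operatorname{tr}(P_t\Sigma_j)\le c_t\quad(t\in I_j).$$

**A common upper bound.** Take $\varepsilon$, $\Lambda$ and $F$ as in Lemma 10. Put

$$L_j=FI-\Lambda(\Sigma_j),\qquad Y=L_0+\sum_{j=1}^{J-1}(L_j-L_{j-1})_+ .$$

Then $Y\succeq L_j\succeq0$ for every $j$. Using (2) and $\Lambda(\sigma)\le\sigma/\varepsilon$, we obtain

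$$\tau\operatorname{tr}Y\ge\sum_j\sum_{t\in I_j}\operatorname{tr}(P_tL_j)\ge rK'\Big(F-\frac{\bar c}\varepsilon\Big).$$

In the other direction, $\operatorname{tr}L_0=sF$. Apply Lemma 10 to each increment with $P=P_t$, and average over $t\in I_j$. Since $\ln(1/a)=k\lambda$ and $a\ge1/4$,

$$\operatorname{tr}Y\le sF+K'(s-r)\lambda+\frac{rK'}k\Big(\frac{4\bar c}\varepsilon+2\varepsilon F^2\Big).$$

Let $\eta=\tau s/(rK')\le8s/(3n)$. Combining the two bounds and using $\chi\le1$ gives

$$\frac{5\bar c}\varepsilon\ge\chi\big((1-\eta)F-y\big)-2\varepsilon F^2.$$

Put $y'=(1+4s/n)y$. Because $s\le n/16$, we have $1-\eta\ge1/2$ and $y\le(1-\eta)y'$. Hence, whenever $F\ge y'$,

$$\bar c\ge\frac\varepsilon{10}\Big(\chi(F-y')-4\varepsilon F^2\Big). \tag{10}$$

**Choice of $\varepsilon$.** Start with $\varepsilon=1/(e^{y'+2}-1)<1/4$, for which $F=y'+2$. If $8\varepsilon F^2\le\chi(F-y')$, then (10) gives

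$$\bar c\ge\frac{\chi\,e^{-y'-2}}{10}. \tag{11}$$

Otherwise, decrease $\varepsilon$ until $8\varepsilon F^2=\chi(F-y')$. This is possible by continuity, since $\varepsilon F^2\to0$ and $F\to\infty$. Then (10) gives

$$\bar c\ge\frac{\chi^2}{160}\Big(1-\frac{y'}F\Big)^2. \tag{12}$$

Here $F\ge y'+2$ and $y'\le5y/4$, so $1-y'/F\ge1/(1+y)$. Together with $\chi\ge x\ln2$ and Lemma 9, inequalities (11) and (12) prove the first assertion.

Now suppose $y\le\frac12\ln(1/x)$, so that $y'\le\frac58\ln(1/x)$. In (11) we have $e^{-y'}\ge x$. In (12) we have $\varepsilon\le\chi/(8F)\le x$, which gives $F\ge\ln(1/x)$ and $1-y'/F\ge3/8$. Both cases yield $\bar c=\Omega(x^2)$. □

### A.4 Proof of Theorem 6

We use $\mathbb E\|GOH\|^2=\|G\|^2\|H\|^2/n$ for fixed matrices $G$ and $H$.

**(a) ROTATE.** Over $\mathbb C$, the matrix $R_0$ has eigenvalues $e^{\mathrm i\theta_l}$. In an orthonormal eigenbasis, every coordinate of $u$ has squared modulus $1/q$. For $l\ne l'$ we have $\sum_{t=1}^Ke^{\mathrm it(\theta_l-\theta_{l'})}=0$. Hence

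$$\sum_{t=1}^KR_0^tuu^\top R_0^{-t}=\frac KqI,$$

which proves exact coverage. The same eigenbasis shows that, for every absolutely summable real power series $f$ and every $t$,

$$\frac1n\|f(R)\Omega_t\|^2=\frac1q\sum_l|f(e^{\mathrm i\theta_l})|^2. \tag{13}$$

The frequencies satisfy

$$\frac1q\sum_l\theta_l^2=\frac{\pi^2(q^2-1)}{3K^2}\le\frac{\pi^2}{3\tau^2}. \tag{14}$$

Let $\kappa$ have distribution $(p_k)$, and put $\varphi(z)=\mathbb Ez^\kappa$. Then $\widetilde\Omega_t=\varphi(R)\Omega_t$, so

$$M_t-\bar G_t\Omega_t=(1-\beta)\sum_{k=0}^{t-1}\beta^kG_{t-k}\big(\varphi(R)-R^k\big)\Omega_{t-k}.$$

For Gaussian gradients, the terms are orthogonal in mean square. By (13) and (14),

$$\mathcal E_{\rm iid}\le\frac1q\sum_l\operatorname{Var}(e^{\mathrm i\kappa\theta_l})\le\frac vq\sum_l\theta_l^2\le\frac{\pi^2v}{3\tau^2}.$$

For bounded gradients, use $|\varphi(e^{\mathrm i\theta})-e^{\mathrm ik\theta}|\le|\theta|(k+\mathbb E\kappa)$. Minkowski's inequality gives

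$$\sqrt{\mathcal E_{\max}}\le\frac\pi{\sqrt3\,\tau}\Big(\frac\beta{1-\beta}+\frac b{1-b}\Big)\le\frac\pi{\sqrt3\,\tau}\cdot\frac3\lambda=\sqrt3\,\pi x.$$

**(b) RELAY.** We have $d_{i+r}=d_i+\tau$ and $d_{i+n}=d_i+K$. For each $j\in\{1,\dots,\tau\}$ and each residue modulo $n$, exactly one index $i$ with that residue satisfies $1\le d_i+j\le K$. Every column of $O$ is therefore active for exactly $\tau$ steps, which proves exact coverage.

Consider an active index $i$ at time $t=d_i+j$, and put $d=d_{i-s+r}$. Then $t-d\ge h+j$. With $\bar G_d=0$ for $d\le0$, the recursion gives

$$z_i=\sqrt q\,\big(\bar G_t-\beta^{t-d}\bar G_d\big)o_i .$$

In both gradient models, $\mathbb E\|\bar G_do_i\|^2\le1/n$. Each value of $j$ occurs $n$ times, so both errors are at most

$$\frac qK\sum_{j=1}^\tau b^{h+j}\le\frac{b^{h+1}}{(1-b)\tau}.$$

Finally, $b^{h+1}\le e^{-y}$ and $\lambda/(1-b)\le2$. □

### A.5 Proof of Corollary 7

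ROTATE is admissible at every width $s\ge r$. Theorem 6 therefore bounds the optimum by $O(\min\{x^2,xe^{-y}\})$.

Since $y\le n/s$, we have $e^{-(1+4s/n)y}\ge e^{-4}e^{-y}$. If $y\le\frac12\ln(1/x)$, the second assertion of Theorem 4 gives the matching lower bound. If $y\ge2\ln(1/x)$, then $xe^{-y}\le x^2e^{-y/2}=O(x^2/(1+y)^2)$, so the first assertion gives $\Omega(xe^{-y})$. In the remaining range, the two bounds differ by a factor $O((1+y)^2)=O(\ln^2(1/x))$. □
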